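# Sharp Growth Limits on the Secant Parameter for Modified Secant BFGS Methods on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Biggs' method and its relatives replace the secant equation of the BFGS by $H_{i+1}y_i=\rho_is_i$. Schnabel showed that Powell's global convergence theorem survives this change if $\rho_i$ is kept in a fixed interval $[\rho_{\min},\rho_{\max}]$ of positive numbers. We ask how much of this safeguard is needed, and what it costs to make the interval wide. We answer both questions for Wolfe line searches and uniformly convex functions of $n\ge2$ variables with bounded Hessian. No lower limit beyond positivity is needed, and the upper limit may grow like $\exp(c\,i^{1/(n-1)})$ for a small constant $c$. With a larger constant the method can fail even on $\frac12\|x\|^2$. With fixed limits of large ratio, the worst-case number of iterations per digit of accuracy has exact order $\log^{n-1}(\rho_{\max}/\rho_{\min})$, whereas the classical argument gives a bound proportional to the ratio itself. Our constants depend on $n$, the condition number and the line search parameters.

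## 1. Introduction

We study a class of quasi-Newton methods for minimizing a twice continuously differentiable function $f:R^n\to R$, $n\ge2$. Write $g_i=\nabla f(x_i)$, $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. Starting from any $x_0$ and any symmetric positive definite $H_0$, the methods take steps

$$x_{i+1}=x_i-\lambda_iH_ig_i,\qquad\lambda_i>0,\tag{1.1}$$

which obey the conditions of Wolfe [15],

$$f(x_{i+1})\le f(x_i)+\beta_1g_i^Ts_i,\qquad g_{i+1}^Ts_i\ge\beta_2g_i^Ts_i.\tag{1.2}$$

Here $0<\beta_1<\beta_2<1$ and $\beta_1<1/2$. The matrix is then revised by

$$H_{i+1}=\Big(I-\frac{s_iy_i^T}{s_i^Ty_i}\Big)H_i\Big(I-\frac{y_is_i^T}{s_i^Ty_i}\Big)+\rho_i\frac{s_is_i^T}{s_i^Ty_i},\qquad\rho_i>0.\tag{1.3}$$

We call a sequence obeying (1.1)–(1.3) a *run*, and disregard runs that reach the solution in finitely many steps.

For $\rho_i=1$, (1.3) is the BFGS update. In general it gives $H_{i+1}y_i=\rho_is_i$, a freedom introduced by Huang [7]. Biggs [2] and Yuan [17] choose $\rho_i$ by interpolating function values. The self-scaling BFGS methods of Oren and Luenberger [11] also belong to this class. Multiplying the first term of the BFGS update by $\zeta_i$ produces the same search directions as (1.3) with $\rho_i=(\zeta_0\cdots\zeta_i)^{-1}$.

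Powell [12] proved that the BFGS converges globally on convex functions with bounded level sets. Brodlie [3] and Schnabel [14, Theorem 3.3] observed that the proof carries over to (1.3) under the safeguard

$$0<\rho_{\min}\le\rho_i\le\rho_{\max}.\tag{1.4}$$

Schnabel went on to study superlinear convergence. He concluded that any advantage of these methods must arise away from the solution, where (1.4) is the only restriction his theory places on $\rho_i$.

Powell's proof compares the trace and the determinant of $H_i^{-1}$. This technique was developed further by Byrd and Nocedal [4], and it underlies the recent complexity bounds of Rodomanov [13] and of Jin, Jiang and Mokhtari [8]. Applied to (1.3) on a uniformly convex function, it bounds the number of iterations per digit by a multiple of $\rho_{\max}/\rho_{\min}$. It therefore tolerates limits whose ratio grows more slowly than $i$. Convergence without (1.4) is known for certain self-scaling rules. Nocedal and Yuan [10] treat the Oren–Luenberger factor, and Al-Baali [1] treats factors that correspond to nonincreasing $\rho_i$. We know of no work that determines which bounds on an otherwise arbitrary sequence $\rho_i$ ensure convergence.

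Our aim is to settle this for functions that satisfy

$$mI\le\nabla^2f(x)\le\kappa mI\quad\text{for all }x,\qquad m>0.\tag{1.5}$$

In section 2 we construct a run on $\frac12\|x\|^2$ that fails although $0\le\log\rho_i=O(i^{1/(n-1)})$. We also construct runs obeying (1.4) that spend a multiple of $\log^{n-1}(\rho_{\max}/\rho_{\min})$ iterations on each digit. Sections 3 and 4 show that these examples are the worst possible, apart from constants. Section 3 introduces a family of progress measures, one for each scale of the eigenvalues of $H_i^{-1}$. Section 4 uses them, with an induction on the number of small eigenvalues, to prove convergence whenever $\log\rho_i\le c\,i^{1/(n-1)}$ for large $i$, and to obtain the matching rate under (1.4). We comment on the scope of the results in section 5.

Several ingredients are borrowed. Our progress measure is a proximal regularization in the sense of Moreau [9]. Eigenvalue interlacing was used for these updates by Fletcher [5], and the equation for the eigenvalues of a restricted matrix is classical (see Golub [6]). Xie [16] exploits the identity $\hat B_is_i=0$ of section 3, together with test vectors like the one in the proof of Theorem 4.1, to study the BFGS on nonsmooth functions.

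Throughout, $\|\cdot\|$ is the $\ell_2$ norm. The letters $c$ and $C$ denote positive constants that depend only on $n,\kappa,\beta_1,\beta_2$ and may change from line to line. The same holds for the constants implied by $O(\cdot)$ and by $A\asymp B$, which means $cB\le A\le CB$.

## 2. A necessary condition for the global convergence of modified secant methods

In this section $f(x)=\frac12\|x\|^2$, so that $g_i=x_i$ and $y_i=s_i$. Dropping subscripts, put $u=Hx/\|Hx\|$ and $P=I-uu^T$. For any $\tau\in(0,\beta_2]$ and $\rho>0$,

$$x_+=Px+\tau(u^Tx)u,\qquad H_+=PHP+\rho uu^T\tag{2.1}$$

is an iteration of the method. Indeed $g_+^Ts=\tau g^Ts$ and $f(x_+)-f(x)=\frac12(1+\tau)g^Ts$, so (1.2) holds.

Up to an orthogonal change of variables, $(x,H)$ is described by the eigenvalues $h_1>\dots>h_n$ of $H$ and the squares $w_1,\dots,w_n$ of the corresponding components of $x$. We first work out (2.1) when the eigenvalues are far apart and $u$ is close to the $l$th eigenvector.

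**Lemma 2.1** Let $\delta>0$ be sufficiently small. Suppose that all $w_j>0$, that $h_{j+1}\le\delta h_j$ for all $j<n$, and that for some $l$,

$$h_j^2w_j\le\delta h_l^2w_l\quad(j<l),\qquad h_jw_j\le\delta h_lw_l\quad(j>l).\tag{2.2}$$

Then (2.1) replaces the pair $(h_j,w_j)$ by

$$(h_j,\ w_jh_j^2/h_l^2)\ \text{ if }j<l,\qquad(\rho,\ \tau^2w_l)\ \text{ if }j=l,\qquad(h_j,\ w_j)\ \text{ if }j>l,$$

up to a factor $1+O(\delta)$ in each entry other than $\rho$.

**Proof:** Write $\approx$ for equality up to such a factor, and put $p_j=h_j^2w_j$. The hypotheses give $p_k\le\delta p_l$ and $p_k/h_k\le\delta p_l/h_l$ for every $k\ne l$. Hence $\|Hx\|^2\approx p_l$, $x^THx\approx h_lw_l$ and $(u^Tx)^2\approx w_l$. This settles the case $j=l$.

Each zero $\zeta$ of $F(\zeta)=\sum_kp_k/(h_k-\zeta)$ is an eigenvalue of $PHP$ on $u^\perp$, with eigenvector $v=(H-\zeta I)^{-1}Hx$. Fix $j\ne l$ and let $|\zeta-h_j|\le h_j/2$. Then $|h_k-\zeta|\asymp\max(h_k,h_j)$ for $k\ne j$, so each term of $F$ with $k\ne j,l$ is $O(\delta)$ times the $l$th term. Also $p_j|h_l-\zeta|/p_l=O(\delta h_j)$. Therefore $(h_j-\zeta)F(\zeta)$ changes sign on this interval, at a point where

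$$\zeta-h_j\approx p_j(h_l-\zeta)/p_l,\qquad\zeta\approx h_j.$$

These $n-1$ zeros account for all the eigenvalues on $u^\perp$.

The equation $F(\zeta)=0$ gives $v^Tx=-x^THx/\zeta$. In $\|v\|^2=\sum_kp_k/(h_k-\zeta)^2$, every term with $k\ne j$ is $O(\delta)$ times the $j$th, so $\|v\|^2\approx p_l^2/(p_j(h_l-\zeta)^2)$. Since $v^Tx_+=v^Tx$, the new weight is $(v^Tx)^2/\|v\|^2\approx w_j(1-\zeta/h_l)^2$, as claimed. ∎

Thus an iteration that reduces $w_l$ leaves the later weights almost unchanged and enlarges the earlier ones. This lets us imitate a counter with $n-1$ digits, in which $w_l$ must be reduced $N$ times for each reduction of $w_{l+1}$. The eigenvalues need only be separated by factors $e^{O(N)}$.

**Theorem 2.2** Let $f(x)=\frac12\|x\|^2$ on $R^n$, $n\ge2$.

(i) There is a run with $1\le\rho_i\le\exp(C(i+1)^{1/(n-1)})$ and $f(x_i)\ge1/4$ for all $i$.

(ii) If $L=1+\log(\rho_{\max}/\rho_{\min})$ is sufficiently large, there is a run obeying (1.4), with the eigenvalues of $H_0$ in $[\rho_{\min},\rho_{\max}]$, such that for all $i$,

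$$f(x_i)\ge c\,\exp(-Ci/L^{n-1})\,f(x_0).$$

**Proof:** Let $A$ be a large constant and $N$ a large integer. Put

$$\delta=e^{-N},\qquad Q=e^{AN/2},\qquad h_j^*=e^{(n-j)AN}.$$

A *sweep of depth* $q$ consists of $q$ iterations, numbered $l=1,\dots,q$. The $l$th uses $\rho=h_l^*$ and $\tau=\tau_l$, where

$$\tau_q=\beta_2,\qquad\tau_l^2=\frac\delta2\,\frac{w_q}{w_l}\prod_{k=l+1}^q\Big(\frac{h_k}{h_l^*}\Big)^2\quad(l<q).$$

In this formula $h_k$ and $w_k$ are the values at the start of the sweep. Suppose these values satisfy

$$\min(h_j,h_j^*)\ge Q\,h_{j+1},\qquad w_k\le\delta^2Q\,w_j\quad(j<k).\tag{2.3}$$

Then $\tau_l\le\beta_2$, and we check by induction that Lemma 2.1 applies to the $l$th iteration with index $l$. The separation of the eigenvalues and the second part of (2.2) follow from (2.3). For $j<l$, the preceding iterations leave the ratio $h_j^2w_j/(h_l^2w_l)$ equal to

$$(1+O(\delta))\,\frac\delta2\,\frac{w_q}{w_l}\prod_{k=l+1}^q\Big(\frac{h_k}{h_j^*}\Big)^2,$$

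again in terms of the starting values. This is at most $\delta$, trivially if $l=q$ and by (2.3) if $l<q$.

So, up to factors $1+O(\delta)$, the sweep has the following effect. It sets $h_j=h_j^*$ for $j\le q$. It replaces $w_j$ by $\delta w_q/2$ for $j<q$, and $w_q$ by $\beta_2^2w_q$. It changes nothing else.

A *cycle of order* $d$ consists of $N^{d-1}$ sweeps. The depth of the $p$th sweep is one plus the number of times $N$ divides $p$. We start with $h_j=h_j^*$ and $w_j=1$. For (i) we perform cycles of order $n-1$, increasing $N$ by one after each. For (ii) we repeat cycles of order $n$ with $N$ fixed.

We verify (2.3) by induction along the run. The factors $1+O(\delta)$ arising in one cycle have product $1+O(N^ne^{-N})$. In case (i) their product over all cycles is as close to 1 as we wish, if the initial $N$ is large. Every $h_j$ with $j\le d$ is reset in each cycle, and in case (i) smaller indices receive their new targets first. This gives the first part of (2.3).

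For $j<d$, a sweep of depth greater than $j$ leaves $w_{j+1}/w_j$ at most about $2e^N$. Before the next such sweep there are $N-1$ sweeps of depth $j$. Hence

$$w_{j+1}/w_j\le4e^N\beta_2^{-2N}.$$

In case (i) this also holds for $j=n-1$, because $w_n$ stays near 1 and $w_{n-1}$ is multiplied by $\beta_2^2$ once per cycle. The second part of (2.3) follows if $A$ is large enough.

In case (i), $2f(x_i)\ge w_n\ge1/2$. The cycle with parameter $N$ contains at least $N^{n-2}$ iterations and has $0\le\log\rho_i\le(n-1)AN$. This gives the bound on $\rho_i$.

In case (ii), each cycle contains at least $N^{n-1}$ iterations and multiplies $w_n$ by at least $\beta_2^2/2$, while $f(x_0)=n/2$. Take $N=\lfloor(L-1)/((n-1)A)\rfloor$. Finally multiply $H_0$ and all $\rho_i$ by $\rho_{\min}$, which does not change the iterates. ∎

## 3. The progress of modified secant methods at a fixed scale

From now on $f$ satisfies (1.5), and $x_*$ is its minimizer. By rescaling $f$ and $H_0$ we may take $m=1$. Put

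$$\Delta_i=f(x_i)-f(x_{i+1}),\qquad u_i=s_i/\|s_i\|,\qquad z_i=y_i/(s_i^Ty_i)^{1/2}.$$

Conditions (1.2) and (1.5) give $(1-\beta_2)|g_i^Tu_i|/\kappa\le\|s_i\|\le2|g_i^Tu_i|$, and hence

$$\Delta_i\asymp(g_i^Tu_i)^2\asymp\|s_i\|^2,\qquad1\le(z_i^Tu_i)^2\le\|z_i\|^2\le\kappa.\tag{3.1}$$

This is all we use about the line search.

With $B_i=H_i^{-1}$ and $t_i=1/\rho_i$, the update reads

$$B_{i+1}=\hat B_i+t_iz_iz_i^T,\qquad\hat B_i=B_i-\frac{g_ig_i^T}{g_i^TH_ig_i}.$$

The matrix $\hat B_i$ is positive semidefinite, and its null space is spanned by $s_i$. We regard an iteration as three moves: the *downdate* from $B_i$ to $\hat B_i$, the *step* from $x_i$ to $x_{i+1}$, and the *insertion* of $t_iz_iz_i^T$.

For a point $x\ne x_*$ with gradient $g$, a positive semidefinite $B$ and a *scale* $\theta>0$, define

$$\Gamma=f(x)-\min_d\Big\{f(x+d)+\frac{d^TBd}{2\theta}\Big\}.$$

Roughly, $\Gamma$ is the decrease in $f$ available along eigenvectors of $B$ with eigenvalues below $\theta$. It is nonincreasing in $B$, and it increases to $f(x)-f(x_*)$ as $\theta\to\infty$. By convexity, $\Gamma/\theta$ is nonincreasing in $\theta$.

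Let $d$ be the minimizer and $p=x+d$, so that $\nabla f(p)=-Bd/\theta$. We also need

$$\gamma=f(x)-f(p)-\nabla f(p)^T(x-p)=\Gamma-d^TBd/2\theta,$$

$$v=(I+B/\theta)^{-1}g,\qquad E=g^Tv,\qquad D=\det(I+B/\theta),\qquad\chi=\operatorname{tr}B(B+\theta I)^{-1}\in[0,n].$$

If $I\le G\le\kappa I$ and $v_G=(G+B/\theta)^{-1}g$, then

$$v-v_G=(I+B/\theta)^{-1}(G-I)v_G=(G+B/\theta)^{-1}(G-I)v.$$

Hence $\|v_G\|\asymp\|v\|$ and $g^Tv_G=E+O(\|v\|^2)$. We have $d=-v_G$ when $G$ is the mean Hessian between $x$ and $p$. Together with (1.5) this gives

$$\frac E{2\kappa}\le\Gamma\le\frac E2,\qquad\gamma\asymp\|d\|^2\asymp\|v\|^2,\qquad-g^Td=E+O(\gamma)=2\Gamma+O(\gamma).\tag{3.2}$$

Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $B$. Let $\nu_1\le\dots\le\nu_{n-1}$ be those of its restriction, as a quadratic form, to $g^\perp$, and put $\nu_n=\infty$. Then $\sigma_j\le\nu_j\le\sigma_{j+1}$ for $j<n$, and Cramer's rule gives

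$$ED=\|g\|^2\prod_{j<n}(1+\nu_j/\theta).\tag{3.3}$$

An index $i$, as in $\Gamma_i$ or $\nu_j(i)$, refers to $(x_i,B_i)$, and a hat refers to $(x_i,\hat B_i)$. We show the scale as an argument when necessary. The sizes of the three moves are measured by

$$R_i=\log(D_i/\hat D_i),\qquad\omega_i=\Delta_i/\hat\Gamma_i,\qquad\iota_i=\min(1,t_i/\theta).$$

Both $\omega_i$ and $\iota_i$ are nonincreasing in $\theta$, and $\theta\omega_i$ is nondecreasing. The first lemma describes the effect of each move.

**Lemma 3.1** There is a constant $\epsilon_0\in(0,1/2)$ such that the following hold at every scale.

(a) Along $B=B_i-rg_ig_i^T$, $0\le r\le1/g_i^TH_ig_i$, put $R=\log(D_i/D)$ and $F=\chi_i-\chi$. With primes denoting $d/dr$, we have $0\le F'\le R'$ and

$$0\le(\log\Gamma)'=R'+O(F'),\qquad(\theta/2\Gamma)'=-1+O(\gamma/\Gamma),$$

$$\|p'\|\le C\gamma^{1/2}R',\qquad|\gamma'|\le C\gamma R'.$$

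(b) The step leaves $p$, $D$ and $\chi$ unchanged, and reduces both $\Gamma$ and $\gamma$ by $\Delta_i$.

(c) The insertion does not increase $\Gamma$. It moves $p$ by at most $C\iota_i\gamma^{1/2}$ and multiplies $\gamma$ by at most $1+C\iota_i$. It increases $\chi$ by $O(\iota_i)$ and $\log D$ by $\log(1+t_i/\theta)+O(\iota_i)$.

(d) If $\omega_i\le\epsilon_0$, then $\log(\Gamma_{i+1}/\hat\Gamma_i)=O(\omega_i+\iota_i)$.

**Proof:** For (a), differentiation gives

$$R'=E/\theta,\qquad F'=\|v\|^2/\theta,\qquad\Gamma'=(g^Td)^2/2\theta,\qquad p'=\frac{g^Td}\theta\,(\nabla^2f(p)+B/\theta)^{-1}g.$$

The gradient of $\gamma$ with respect to $p$ is $\nabla^2f(p)d$. The claims now follow from (3.2).

Part (b) holds because $\hat B_i(p-x_{i+1})=\hat B_i(p-x_i)$ for every $p$.

In (c) and (d), let $d,v,E,\Gamma$ refer to $(x_{i+1},\hat B_i)$, and drop the subscript from $t,z,u$. For $I\le G\le\kappa I$ put $Y=(\theta G+\hat B_i)^{-1}$. Then $\|Yz\|\le\kappa^{1/2}/\theta$ and

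$$z^TYz\ge\frac{(z^Tu)^2}{u^TY^{-1}u}\ge\frac1{\kappa\theta}.$$

So $z^TYz\asymp\|Yz\|\asymp1/\theta$. With $G=I$, the insertion multiplies $D$ by $1+tz^TYz$ and adds $\theta t\|Yz\|^2/(1+tz^TYz)$ to $\chi$. With $G$ the mean Hessian between the old and new $p$, subtracting the two optimality conditions shows that $p$ moves by

$$-t(z^Td)(\theta G+B_{i+1})^{-1}z=-\frac{t(z^Td)}{1+tz^TYz}\,Yz.$$

This proves (c).

For (d), note that $\Gamma=(1-\omega_i)\hat\Gamma_i$. Keeping the old $d$ gives $\Gamma_{i+1}\ge(1-Ct/\theta)\Gamma$, so it remains to show $\Gamma_{i+1}\ge c\Gamma$. Put $\bar v=v-(z^Tv/z^Tu)u$. Then $z^T\bar v=0$, and so $\bar v^T(I+B_{i+1}/\theta)\bar v\le CE$. By (3.1), $|g_{i+1}^Tu|\le C\Delta_i^{1/2}$. Hence $g_{i+1}^T\bar v\ge E-C(\Delta_iE)^{1/2}\ge E/2$ when $\epsilon_0$ is small. The Cauchy–Schwarz inequality gives $E_{i+1}\ge cE$. ∎

For an interval of iterations $[a,b)$, write $\Omega=\sum\omega_i$ and $J=\sum\iota_i$. Since $0\le\chi\le n$, the downdates in the interval reduce $\chi$ by at most $n+CJ$ in total. So if $\Omega\le\epsilon_0$, Lemma 3.1 gives

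$$\log\frac{\Gamma_b}{\Gamma_a}=\sum_{i=a}^{b-1}R_i+O(1+J),\qquad\log\frac{\Gamma_bD_b}{\Gamma_aD_a}=\sum_{i=a}^{b-1}\log\Big(1+\frac{t_i}\theta\Big)+O(1+J).\tag{3.4}$$

In view of (3.3), the second relation says that, in the absence of progress, large values of $t_i$ join the list of large $\nu_j$ and remain there. The next lemma makes this precise.

**Lemma 3.2** For each $A\ge1$ there is $K=K(A)\ge2$ with the following property. Suppose that $\Omega(\theta/K)\le\epsilon_0$ and $J(\theta/K)\le A$ on $[a,b)$. If at least $q$ of the numbers $\nu_1(a),\dots,\nu_{n-1}(a),t_a,\dots,t_{b-1}$ are $\ge\theta$, then at least $q$ of the numbers $\nu_1(b),\dots,\nu_{n-1}(b)$ are $\ge\theta/K$.

**Proof:** It suffices to treat $q\le n$. Put $\ell(\nu)=\log\frac{\theta+K\nu}{\theta+\nu}$. Subtract the second relation of (3.4) at scale $\theta$ from the same relation at scale $\theta/K$. By (3.2) and (3.3),

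$$\sum_{j<n}\ell(\nu_j(b))=\sum_{j<n}\ell(\nu_j(a))+\sum_{i=a}^{b-1}\ell(t_i)+O(A).$$

We have $0\le\ell\le\log K$. Moreover $\ell(\nu)\ge\log(K/2)$ for $\nu\ge\theta$, and $\ell(\nu)\le\log2$ for $\nu\le\theta/K$. If the conclusion failed, we would get

$$(q-1)\log K+n\log2\ge q\log(K/2)-CA,$$

which is false for large $K$. ∎

There is room in the list for only $n-1$ entries. This suggests that the insertions at any scale are limited by the progress at that scale, whatever the values of $t_i$. The difficulty is that many small insertions might accumulate, and we deal with it by induction.

**Lemma 3.3** There is a constant $\epsilon_1\in(0,\epsilon_0]$ such that, on any interval and at any scale, $\Omega\le\epsilon_1$ implies $J\le C$.

**Proof:** For $j=0,\dots,n-1$ we find constants $\delta_j\in(0,\epsilon_0]$ and $A_j\ge1$ such that

$$\nu_{j+1}(a)\ge\theta\ \text{ and }\ \Omega(\theta)\le\delta_j\quad\text{imply}\quad J(\theta)\le A_j\ \text{ on }[a,b).\tag{3.5}$$

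The case $j=n-1$ is the lemma.

Let $j=0$. The downdate does not change the $\nu_l$, and $\hat\sigma_1=0$. So (3.3) gives

$$\hat E_a(\theta)=\|g_a\|^2\prod_{l<n}\frac{\theta+\nu_l}{\theta+\hat\sigma_{l+1}}\le2^{n-1}\hat E_a(0+)=2^{n-1}(g_a^Tu_a)^2.$$

By (3.1), $\omega_a(\theta)\ge c$. Thus for small $\delta_0$ the interval is empty.

Now let $j\ge1$. Put $\phi=\theta/K$ and $\delta_j=\epsilon_0/K$, where $K\ge2$ will be fixed later. Then $\Omega(\phi)\le\epsilon_0$. Let $b'$ be the first index in $[a,b]$ with $\nu_{j+1}(b')<\phi$, or $b'=b$ if there is none. Put $\mu_i=\min(\nu_j(i),\phi)$.

For $a\le i<b'$, apply Lemma 3.2 with $A=1$ to the single iteration $i$, at the scale $\theta_i=\min(t_i,\phi)$. Either $\omega_i(\theta_i/K(1))>\epsilon_0$, or $\nu_j(i+1)\ge\theta_i/K(1)$. Since $\theta\omega_i(\theta)$ is nondecreasing, in both cases

$$\min(t_i,\phi)\le C\big(\mu_{i+1}+\phi\,\omega_i(\phi)\big).\tag{3.6}$$

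Divide $[a,b')$ into consecutive pieces. The piece starting at $k$ ends at the first $k'>k$ for which $\mu_{k'}>2\mu_k$, or $\Omega_{[k,k')}(\mu_k)>\delta_{j-1}$, or $k'=b'$. The induction hypothesis applies to $[k,k'-1)$ at scale $\mu_k$, and gives $\sum\min(t_i,\mu_k)\le A_{j-1}\mu_k$ there. On the same interval $\mu_{i+1}\le2\mu_k$, so (3.6) gives

$$\min(t_i,\phi)\le C\big(\min(t_i,\mu_k)+\phi\,\omega_i(\phi)\big).$$

Using (3.6) itself for $i=k'-1$, we obtain

$$\phi\,J_{[k,k')}(\phi)\le C\big(\mu_k+\mu_{k'}+\phi\,\Omega_{[k,k')}(\phi)\big).$$

Every piece but the last satisfies $\mu_k\le\frac12\mu_{k'}+\phi\,\Omega_{[k,k')}(\phi)/\delta_{j-1}$, and always $\mu_k\le\phi$. Hence the sum of $\mu_k$ over all endpoints of pieces is at most $C\phi$.

It follows that $J_{[a,b')}(\phi)\le A_j$ for a constant $A_j$ that does not depend on $K$. Now fix $K=K(A_j)$. Lemma 3.2 gives $\nu_{j+1}(b')\ge\phi$, so $b'=b$. Since $J(\theta)\le J(\phi)$, this proves (3.5). ∎

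We now restate these facts in terms of the decrease in $f$. For a small constant $\epsilon_2$, call $[a,b)$ a *stall at scale* $\theta$ if $f(x_a)-f(x_b)\le\epsilon_2\Gamma_a(\theta)$.

**Lemma 3.4** The constant $\epsilon_2>0$ can be chosen so that every stall $[a,b)$ at scale $\theta$ has the following properties.

(a) $\Omega(\theta)\le C(f(x_a)-f(x_b))/\Gamma_a(\theta)$ and $J(\theta)\le C$.

(b) $\Gamma_i(\theta)\asymp\Gamma_a(\theta)\exp(R_a+\dots+R_{i-1})$ for $a\le i\le b$.

(c) Let $\theta'\ge\theta$ and $a\le i\le b$. If at least $q$ of the numbers $\nu_1(a),\dots,\nu_{n-1}(a),t_a,\dots,t_{i-1}$ are $\ge\theta'$, then at least $q$ of the numbers $\nu_1(i),\dots,\nu_{n-1}(i)$ are $\ge c\theta'$.

**Proof:** Suppose $\Omega_{[a,k)}\le\epsilon_1$ for some $k<b$. Lemma 3.3 and (3.4) give $\hat\Gamma_i\ge\Gamma_i\ge c\Gamma_a$ for $a\le i\le k$. Hence

$$\Omega_{[a,k+1)}\le C(f(x_a)-f(x_b))/\Gamma_a\le\epsilon_1$$

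if $\epsilon_2$ is small. Induction on $k$, with (3.4), proves (a) and (b).

For (c), let $A$ be the bound in Lemma 3.3 and $K=K(A)$. For small $\epsilon_2$ we have $\Omega(\theta'/K)\le K\Omega(\theta)\le\epsilon_1$. Hence $J(\theta'/K)\le A$, and Lemma 3.2 applies. ∎

## 4. Sufficient conditions for the global convergence of modified secant methods

The main work of this section is to bound the length of a stall. The argument reverses the construction of section 2. A stall in which at most $j$ of the $\nu_l$ are small is divided into shorter stalls, at lower scales, in which at most $j-1$ are small. A potential with range $O(L)$ limits the number of these shorter stalls. Each of the $n-1$ levels thus contributes a factor $L$.

**Theorem 4.1** There is a constant $\eta>0$ with the following property. Suppose that $t_i\ge t_*>0$ for $a\le i<b$, and that $f(x_a)-f(x_b)\le\eta\,\Gamma_a(\theta)$. Let $L\ge1$ satisfy

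$$\theta\le e^Lt_*,\qquad\Gamma_i(\theta)\le e^L\Gamma_a(\theta)\quad(a\le i\le b).$$

Then $b-a\le CL^{n-1}$.

**Proof:** For $j=0,\dots,n-1$ we show that, under the extra hypothesis $\theta\le\max(\nu_{j+1}(a),t_*)$, the theorem holds with some $\eta=\eta_j\le\epsilon_2$ and with the bound $CL^j$. The case $j=n-1$ is the theorem.

If $\theta\le t_*$, then $b-a=J\le C$ by Lemma 3.4. If $j=0$ and $\theta\le\nu_1(a)$, then $\omega_a\ge c$ as in the proof of Lemma 3.3, and Lemma 3.4(a) shows that the interval is empty for small $\eta_0$.

So let $j\ge1$ and $t_*<\theta\le\nu_{j+1}(a)$. We choose $\eta=\eta_j$ last, and no constant below depends on it. Replacing $f(x)$ by $f(\beta x)/\beta^2$ for a suitable $\beta$ preserves (1.5) and the $B_i$, so we may assume $\Gamma_a(\theta)=1$. By Lemma 3.4,

$$\Gamma_i(\theta)\ge c,\qquad\nu_{j+1}(i)\ge c\theta\qquad(a\le i\le b).\tag{4.1}$$

*Step 1: the next lower scale.* Define

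$$\mu_i=\min\big(\theta,\max(\nu_j(i),t_*)\big),\qquad U_i=\Gamma_i(\mu_i),\qquad W_i=U_i/\mu_i.$$

We have $U_i\ge(\mu_i/\theta)\Gamma_i(\theta)\ge ce^{-L}$. So the induction hypothesis applies from $i$ at scale $\mu_i$, with $CL$ in place of $L$. It provides a positive integer $T\le CL^{j-1}$ such that

$$f(x_i)-f(x_{i+T})>\eta_{j-1}U_i\qquad(a\le i\le b^*:=b-T).\tag{4.2}$$

We may assume $b^*>a$. For the rest of the proof all indices lie in $[a,b^*]$. By (4.2),

$$U_i\le C\eta.\tag{4.3}$$

For small $\eta$, (4.1) and (4.3) give $\mu_i\le C\eta\theta<\theta$, and so $\nu_j(i)\le\mu_i$.

Let $\mu_i\le\phi\le\theta$, and write $\Gamma_i(\phi)\asymp E_i(\phi)$ as a quotient of products by (3.3). The factors involving $\nu_l$ or $\sigma_l$ with $l\le j$ lie between 1 and 2. For $l>j$, (4.1) gives $(\phi+\nu_l)/(\phi+\sigma_{l+1})\asymp\nu_l/\sigma_{l+1}$. Thus $\Gamma_i(\phi)$ is comparable to $\phi/(\phi+\sigma_{j+1}(i))$ times a number independent of $\phi$. Comparing $\phi=\mu_i$ with $\phi=\theta$, and using (4.1) and (4.3), we find that $\sigma_{j+1}(i)\ge\mu_i$. Therefore

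$$\Gamma_i(\phi)\asymp W_i\min(\phi,\sigma_{j+1}(i))\quad(\mu_i\le\phi\le\theta),\qquad\min(\theta,\sigma_{j+1}(i))\ge c/W_i.\tag{4.4}$$

Let $g^{(l)}$ be the components of $g_i$ along orthonormal eigenvectors of $B_i$, and put $V_i=\sum_{l>j}(g^{(l)})^2/\sigma_l$. Since $\sigma_j\le\mu_i\le\sigma_{j+1}$, we have

$$U_i\asymp\sum_{l\le j}(g^{(l)})^2+\mu_iV_i.$$

With (3.2) and (4.4) this gives, for every $\phi>0$,

$$E_i(\phi)\le CU_i+\phi V_i,\qquad\gamma_i(\phi)\le C\big(U_i+\phi^2V_i/\sigma_{j+1}\big)\le C\big(U_i+\phi^2W_i^2\big).\tag{4.5}$$

*Step 2: the potential.* Let $\alpha\in(0,0.1]$ be a constant, to be fixed in Step 3. Put

$$X_i=-\log U_i,\qquad\Psi_i=\log W_i+\tfrac\alpha2X_i.$$

We have $1\le X_i\le CL$ and $c/\theta\le W_i\le e^L/\theta$. So $\Psi_i$ varies by at most $CL$.

We will show that for every $k<b^*$ there is $k'\in(k,b^*]$ such that

$$k'-k\le CTX_k,\qquad\text{and either }k'=b^*\text{ or }\Psi_{k'}\ge\Psi_k+cX_k.\tag{4.6}$$

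Apply (4.6) repeatedly, starting from $k=a$. The numbers $X_k$ encountered have sum at most $CL$. Hence $b-a\le CTL\le CL^j$, as required.

Fix $k$. Multiplying all the $B_i$, $t_i$ and scales by one number changes neither the iterates nor the $U_i$, and it shifts $\Psi$ by a constant. So we may assume $W_k=1$. Write

$$\xi=U_k=\mu_k,\qquad X=X_k,\qquad\phi=\xi^{0.7}.$$

By (4.3), $\xi$ is as small as we please. Until further notice $\Gamma,\gamma,R,\iota,p$ are taken at scale $\phi$. By (4.4) and (4.5),

$$\theta\ge c,\qquad\sigma_{j+1}(k)\ge c,\qquad\Gamma_k\asymp\phi,\qquad\gamma_k\le C\xi.$$

Let $k'>k$ be the first index at which one of the following holds:

$$\text{(A) }\ R_k+\dots+R_{k'-1}\ge\alpha X,\qquad\text{(B) }\ U_{k'}\le\xi^{1.2},\qquad\text{(C) }\ k'=b^*.$$

If (A) fails, put $\bar k=k'$ and follow the moves from $(x_k,B_k)$ to $(x_{k'},B_{k'})$. If (A) holds, put $\bar k=k'-1$ and follow them until the moment in the downdate of $B_{\bar k}$ when the accumulated $R$ equals $\alpha X$. Call this sequence of moves the *path*.

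*Step 3: the length of the path.* Consider the sum of $\gamma$ and the decrease in $f$ since a given iterate. By Lemma 3.1, steps leave this sum unchanged, and the other moves multiply it by at most $e^{CR}$ or $e^{C\iota}$.

Suppose $[k,i)$ is a stall at scale $\phi$, with $i\le\bar k$. Then $J\le C$ on it. Fix $\alpha$ so small that, on the path up to the end of the downdate at $i$,

$$\gamma+f(x_k)-f(x)\le C\xi e^{C\alpha X}\le\xi^{0.9}.\tag{4.7}$$

If $i<\bar k$, the following step preserves (4.7). Since $\xi^{0.9}\le\epsilon_2\Gamma_k$, the interval $[k,i+1)$ is also a stall.

By induction, $[k,\bar k)$ is a stall at scale $\phi$, and (4.7) holds on the whole path. Lemmas 3.4(b) and 3.1(a) also give, on the path,

$$c\phi\le\Gamma\le C\phi\,\xi^{-\alpha},\tag{4.8}$$

with $\Gamma\asymp\phi\,\xi^{-\alpha}$ at its end in case (A).

Now let $k\le i\le\bar k-T$. By (4.2) and (4.7), $U_i\le C\xi^{0.9}<\Gamma_i$, so $\mu_i<\phi$. Then (4.4) and (4.8) give $W_i\le C\xi^{-\alpha}$. Also $U_i>\xi^{1.2}$, so (4.5) gives $\gamma_i\le CU_i$.

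Put $A_i=\sum_{l=i}^{i+T-1}(R_l+\iota_l)$. The observation at the start of this step, together with (4.2), gives

$$\gamma_{i+T}+\eta_{j-1}U_i\le e^{CA_i}\gamma_i.$$

This has two consequences. First, $\gamma_{i+T}\le(e^{CA_i}-c)\gamma_i$, and hence $\log(\gamma_{i+T}/\gamma_i)\le CA_i-c$ with new constants. Second, $\gamma_i\ge\xi^2$, because $A_i\le\alpha X+C$.

Apply these for $i=k,k+T,k+2T,\dots$. The corresponding $A_i$ have sum at most $\alpha X+C$, and $\gamma_k\le1$. So there are at most $CX$ such indices, and $k'-k\le CTX$.

*Step 4: the gain when (B) holds and (A) fails.* Here $U_{k'}<\Gamma_{k'}$, so $\mu_{k'}<\phi$. Hence $W_{k'}\ge\Gamma_{k'}/\phi\ge c$. Also $X_{k'}\ge1.2X$. Thus $\Psi_{k'}-\Psi_k\ge0.1\alpha X-C\ge cX$.

*Step 5: the gain when (A) holds.* It suffices to prove $W_{k'}\ge c\,\xi^{-\alpha}$, for then $\Psi_{k'}-\Psi_k\ge\frac\alpha2X-C\ge cX$.

The matrix at the end of the path has the form

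$$\bar B=B_k-\sum_{i=k}^{\bar k}r_ig_ig_i^T+\sum_{i=k}^{\bar k-1}t_iz_iz_i^T,\qquad r_i\ge0,$$

and $\bar B\ge\hat B_{\bar k}$. The quantity $Z=\phi/2\Gamma$ starts at $Z_k\asymp1$ and ends below $C\xi^\alpha$. It decreases only during downdates. By Lemma 3.1(a), (4.7) and (4.8), it does so at rate at most $1+C\xi^{0.2}$. Hence

$$\sum r_i\ge Z_k-C\xi^\alpha.$$

By (3.2) and (4.5), $1/Z_k\le V_k+C\xi^{0.3}$. Let $w$ be the vector whose components along the eigenvectors of $B_k$ are $g^{(l)}/(\sigma_lV_k)$ for $l>j$ and zero for $l\le j$. Then

$$g_k^Tw=1,\qquad w^TB_kw=1/V_k\le Z_k+C\xi^{0.3},\qquad\|w\|^2\le\frac1{\sigma_{j+1}(k)V_k}\le C.$$

By Lemma 3.1 and (4.7), $p$ travels a distance at most $CX\xi^{0.45}$ along the path, and $\|x-p\|\le C\xi^{0.45}$. Therefore $g_i^Tw\ge1-\xi^{0.4}$ for $k\le i\le\bar k$.

Put $\psi=\max(\xi^\alpha,t_k,\dots,t_{\bar k-1})$, so that $\psi\ge\phi$. Then $\sum t_i\le\psi J(\phi)\le C\psi$ over $[k,\bar k)$. Combining these estimates,

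$$w^T\hat B_{\bar k}w\le w^T\bar Bw\le C\xi^\alpha+C\sum t_i\le C\psi.$$

We now leave the scale $\phi$. The Cauchy–Schwarz inequality gives

$$\hat E_{\bar k}(\psi)\ge\frac{(g_{\bar k}^Tw)^2}{\|w\|^2+w^T\hat B_{\bar k}w/\psi}\ge c.$$

Since $\Delta_{\bar k}\le\eta$, we get $\omega_{\bar k}(\psi)\le C\eta$, and Lemma 3.1(d) gives $\Gamma_{k'}(\psi)\ge c$. Put $\psi'=\min(\psi,\theta)$. Using (4.1), (4.3) and the monotonicity of $\Gamma$ and $\Gamma/\theta$, we conclude that

$$\omega_{\bar k}(\psi')\le C\eta,\qquad\mu_{k'}\le C\eta\,\psi',\qquad W_{k'}\ge c/\psi.\tag{4.9}$$

Suppose $\psi=t_i$ for some $i\in[k,\bar k)$. By (4.1), $\nu_{j+1}(k)\ge c\psi'$, and $c\psi'\ge\phi$. So Lemma 3.4(c), applied to the stall $[k,\bar k)$, gives $\nu_j(\bar k)\ge c\psi'$. By the first part of (4.9), Lemma 3.2 with $A=1$ applies to iteration $\bar k$ and gives $\nu_j(k')\ge c\psi'$. For small $\eta$ this contradicts the second part of (4.9).

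Hence $\psi=\xi^\alpha$, and $W_{k'}\ge c\,\xi^{-\alpha}$. This proves (4.6) and the theorem. ∎

A run that fails to converge ends in an infinite stall, so global convergence follows at once. Theorem 4.1 puts no upper bound on $t_i$, and accordingly $\rho_i$ may be arbitrarily small.

**Theorem 4.2** Let $f$ satisfy (1.5), $n\ge2$. There is a constant $c_0>0$, depending only on $n,\kappa,\beta_1,\beta_2$, such that every run with

$$\liminf_{k\to\infty}\ k^{-1/(n-1)}\max_{i\le k}\log\rho_i<c_0$$

converges to $x_*$.

**Proof:** Suppose that $f(x_i)$ decreases to a limit $f_\infty>f(x_*)$. Choose $a$ with

$$f(x_a)-f_\infty\le\tfrac\eta2\big(f(x_a)-f(x_*)\big).$$

Then choose $\theta$ with $\Gamma_a(\theta)\ge\frac12(f(x_a)-f(x_*))$. For all $i\ge a$ we have $\Gamma_i(\theta)\le2\Gamma_a(\theta)$.

Theorem 4.1 now applies to $[a,k)$ for every $k>a$, with $1/t_*=\max_{i\le k}\rho_i$. It gives

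$$k-a\le C\max\Big(1,\ \log\theta+\max_{i\le k}\log\rho_i\Big)^{n-1}.$$

So the lower limit in the statement is at least $c_0=C^{-1/(n-1)}$. ∎

To obtain a rate under (1.4), we work at a single scale so far above all the $t_i$ that the insertions hardly matter.

**Theorem 4.3** Let $f$ satisfy (1.5), $n\ge2$, and put $L=1+\log(\rho_{\max}/\rho_{\min})$. Every run obeying (1.4) satisfies, for all $k$,

$$f(x_k)-f(x_*)\le C\,\det\Big(I+\frac{\rho_{\min}}mH_0^{-1}\Big)^{C}\exp\Big(-\frac{ck}{L^{n-1}}\Big)\big(f(x_0)-f(x_*)\big).$$

**Proof:** Take $m=1$ and $\theta=Ke^L/\rho_{\min}$, where $K\ge3$ will be fixed below. By Lemma 3.1(a) there is a constant $C_1\ge1$ with $(\log\Gamma)'\le(C_1-1)R'$. Put $\Phi_i=\log\Gamma_i+C_1\log D_i$. Lemma 3.1 gives

$$\Phi_{i+1}\le\Phi_i-R_i-\omega_i+\frac C{Ke^L}.\tag{4.10}$$

Suppose $\sum(R_i+\omega_i)\le c_1$ on an interval $[a,b)$, where $c_1$ is a small constant independent of $K$. Then $\Gamma$ stays below $2\Gamma_a$ through all the moves of the interval. Hence

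$$f(x_a)-f(x_b)=\sum\omega_i\hat\Gamma_i\le2c_1\Gamma_a\le\eta\Gamma_a.$$

Theorem 4.1, with $t_*=1/\rho_{\max}$ and $2L+\log K$ in place of $L$, shows that $b-a<T$ for an integer $T\le C(L+\log K)^{n-1}$.

Thus in any $T$ consecutive iterations the negative terms of (4.10) total more than $c_1$. The positive terms total at most $C(L+\log K)^{n-1}/(Ke^L)$. This is below $c_1/2$ for all $L\ge1$ once $K$ is a large enough constant. Therefore

$$\Phi_k\le\Phi_0+C-ck/L^{n-1}.$$

Finally, (3.2) and (3.3) give $e^{\Phi_k}\ge\Gamma_kD_k\ge c\|g_k\|^2\ge c(f(x_k)-f(x_*))$. Also $e^{\Phi_0}\le(f(x_0)-f(x_*))\det(I+\rho_{\min}B_0)^{C_1}$. ∎

For the runs of Theorem 2.2(ii), the determinant in Theorem 4.3 is at most $2^n$. The two bounds therefore agree apart from their constants.

## 5. Summary and concluding remarks

We have determined how far the safeguard on the secant parameter can be relaxed for functions satisfying (1.5). The lower limit can be dropped. The critical growth of the upper limit is $\log\rho_i\asymp i^{1/(n-1)}$, with convergence for a small constant and possible failure for a large one. A fixed safeguard of large ratio costs a factor of order $\log^{n-1}(\rho_{\max}/\rho_{\min})$ in the worst-case number of iterations per digit.

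There are consequences for related methods on the same class of functions. A self-scaling BFGS method converges whenever its factors satisfy $\zeta_0\cdots\zeta_i\ge\exp(-o(i^{1/(n-1)}))$, however they oscillate. For the ordinary BFGS, Theorem 4.3 shows that an excessively large $B_0$ costs only $O(\log(2+\|B_0\|/m))$ additional iterations. The bounds in [8, 13] have explicit constants, but they contain a term proportional to the trace of $B_0$.

Some limitations should be noted. We have not estimated our constants, so the classical bound may be the better one when $n$ is large and the safeguard is moderate. Schnabel's convergence theorem covers convex functions that are not uniformly convex, and we do not know the critical growth for that class. The examples of section 2 use inexact line searches, so exact searches may tolerate faster growth.

Finally, those examples choose $\rho_i$ adversarially, while Biggs' formula gives $\rho_i=1$ on every quadratic. They show the limit of what can be deduced from bounds on $\rho_i$ alone, and do not indicate a defect of Biggs' method.

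## References

[1] M. Al-Baali, "Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions", Computational Optimization and Applications 9 (1998) 191-203.

[2] M. C. Biggs, "A note on minimization algorithms which make use of non-quadratic properties of the objective function", Journal of the Institute of Mathematics and its Applications 12 (1973) 337-338.

[3] K. W. Brodlie, "An assessment of two approaches to variable metric methods", Mathematical Programming 12 (1977) 344-355.

[4] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", SIAM Journal on Numerical Analysis 26 (1989) 727-739.

[5] R. Fletcher, "A new approach to variable metric algorithms", Computer Journal 13 (1970) 317-322.

[6] G. H. Golub, "Some modified matrix eigenvalue problems", SIAM Review 15 (1973) 318-334.

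[7] H. Y. Huang, "Unified approach to quadratically convergent algorithms for function minimization", Journal of Optimization Theory and Applications 5 (1970) 405-423.

[8] Q. Jin, R. Jiang and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search", arXiv:2404.16731 (2024).

[9] J. J. Moreau, "Proximité et dualité dans un espace hilbertien", Bulletin de la Société Mathématique de France 93 (1965) 273-299.

[10] J. Nocedal and Y. Yuan, "Analysis of a self-scaling quasi-Newton method", Mathematical Programming 61 (1993) 19-37.

[11] S. S. Oren and D. G. Luenberger, "Self-scaling variable metric (SSVM) algorithms, Part I", Management Science 20 (1974) 845-862.

[12] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in: R. W. Cottle and C. E. Lemke, eds., Nonlinear Programming (SIAM-AMS Proceedings, vol. IX, 1976).

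[13] A. Rodomanov, "Global complexity analysis of BFGS", arXiv:2404.15051 (2024).

[14] R. B. Schnabel, "Q-superlinear convergence of Biggs' method and related methods for unconstrained optimization", Report CU-CS-133-78, Department of Computer Science, University of Colorado at Boulder (1978).

[15] P. Wolfe, "Convergence conditions for ascent methods", SIAM Review 11 (1969) 226-235.

[16] Y. Xie, "BFGS on convex nonsmooth functions: convergence and failure", arXiv:2611.39599 (2026).

[17] Y. Yuan, "A modified BFGS algorithm for unconstrained optimization", IMA Journal of Numerical Analysis 11 (1991) 325-332.
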